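# Spatial Regression with Covariate Measurement Error: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Summary.** When a spatially smooth exposure is recorded with noise, its regression coefficient can be estimated by smoothing the exposure and then fitting a spatial regression to the smoothed values. Huque, Bondell, Carroll, and Ryan (2016) showed that a penalized spline version of this estimator is consistent and asymptotically normal. We give a short, self-contained proof of their theorem, including their variance formula. The setting is theirs: fixed spline bases that represent both surfaces exactly, normal errors, and penalties of order $o(n^{-1/2})$. We make explicit that the limiting design is nonsingular, the limiting variance is finite, and the slope is identifiable. The proof factors the scaled estimation error exactly as the inner product of a normal vector with a consistently estimated vector. It needs no Taylor expansion, no central limit theorem, and no limit distribution for the first stage.

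**Key words:** Generated regressors; Identifiability; Penalized least squares; Regression calibration; Spatial linear model.

## 1. Introduction

Exposures in spatial epidemiology, such as pollution levels or indices of deprivation, are seldom known exactly. Treating the recorded values as exact tends to shrink the estimated health effect, by an amount that depends on the spatial correlation (Li et al., 2009; Huque et al., 2014). Location can also help to correct the problem, since nearby measurements carry information about one another. Huque et al. (2016), hereafter HBCR, exploit this by taking the true exposure to be a smooth surface. They fit that surface by penalized splines and use it as the covariate in a second spline regression. Their Theorem 1 gives the limit distribution of the resulting slope.

Two-stage estimators have a large literature. Pagan (1984) and Murphy and Topel (1985) studied regression on estimated covariates, and Wooldridge (2010, Appendix 6A) gives a textbook derivation from an asymptotically linear representation of the first stage. Szpiro and Paciorek (2013) treated spline predictions of exposure by the delta method. Without its penalties and residual surface, the HBCR estimator has the form of two-sample two-stage least squares, for which see Inoue and Solon (2010), Pacini and Windmeijer (2016), and Zhao et al. (2019).

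HBCR also argue by expansion. They obtain the asymptotic distribution of the first-stage coefficients and expand both the numerator and the denominator of the slope in the errors. Their variance is that of the linearized ratio. This description is based on Sections 2.2–2.4 of their article; their Web Appendix, which holds the details, was not consulted, and no result from it is used.

Here we avoid all of these expansions. Subtracting the true slope leaves an exact product of two factors. One is linear in the data, hence normal at every sample size, and it carries the noise of both stages. For the other, consistency is enough. The penalized smoothers are never replaced by projections, and one matrix identity disposes of both penalty biases and recovers the published variance. The only probabilistic tools, beyond basic properties of the normal distribution, are Chebyshev's inequality and Slutsky's lemma.

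The ingredients are classical. Subtracting the parameter before taking limits is routine for instrumental variables and generated regressors (Wooldridge, 2010). Studying a ratio through a linear contrast at its true value goes back to Anderson and Rubin (1949) and Fieller (1954), and an unpenalized analogue of our contrast is the moment function of Zhao et al. (2019). Our contribution is to apply these devices directly to the doubly penalized estimator, where they give the whole theorem in three short steps.

Section 2 sets out the model, the factorization, and the results. Section 3 discusses their scope. The Appendix contains the proofs, with the main theorem proved in Section A.1.

## 2. Model

Let $S_1,S_2,\ldots\in\mathbb R^2$ be fixed locations. For $j=1,2$, let $B_j(\cdot)$ be a fixed vector of $q_j+3$ thin plate spline basis functions, and let $\mathbf B_j$ be the matrix with rows $B_j^{\mathrm T}(S_i)$, $i=1,\ldots,n$. The residual spatial surface is $G_1=B_1^{\mathrm T}\theta_1$, which absorbs the intercept, and the true covariate is $G_2=B_2^{\mathrm T}\theta_2$. Write $g=\mathbf B_1\theta_1$ and $X=\mathbf B_2\theta_2$ for their vectors of values. We observe

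$$
Y=\beta_1X+g+\epsilon,\qquad W=X+U, \tag{1}
$$

where $\epsilon\sim N(0,\sigma_\epsilon^2I)$ and $U\sim N(0,\sigma_u^2I)$ are independent, $\sigma_\epsilon^2>0$, and $\sigma_u^2\ge0$.

The roughness penalties are $\delta_j\theta_j^{\mathrm T}D_j\theta_j$, where $\delta_j$ is a nonrandom function of $n$ and $D_j$ is a fixed symmetric matrix. Define the symmetric matrices

$$
\Lambda_{nj}=(n^{-1}\mathbf B_j^{\mathrm T}\mathbf B_j+\delta_jD_j)^{-1},\qquad
K_j=n^{-1}\mathbf B_j\Lambda_{nj}\mathbf B_j^{\mathrm T},\qquad M=I-K_1. \tag{2}
$$

Thus $K_j$ smooths on the $j$th basis, and $M$ takes residuals from the first smoother. Equation (7) of HBCR has a minus sign before $\delta_jD_j$, whereas their least squares criteria give the plus sign. We do not require $D_j$ to be positive semidefinite, so both versions are covered.

### 2.1. *Identifiability*

The slope must be learned from the part of $X$ that the residual surface cannot reproduce. The size of that part is measured by

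$$
c_n=n^{-1}X^{\mathrm T}MX.
$$

We use the following conditions.

- **(C1)** $n^{1/2}\delta_j\to0$ for $j=1,2$.
- **(C2)** $\Lambda_{nj}$ converges to a nonsingular matrix $\Lambda_j$ for $j=1,2$.
- **(C3)** $\liminf_n c_n>0$.

Condition (C1) and the convergence in (C2) are assumed by HBCR. We read their limits as nonsingular. This is automatic in a bounded study region, where $n^{-1}\mathbf B_j^{\mathrm T}\mathbf B_j$ is bounded.

Condition (C3) is tacit in HBCR, whose variance formula divides by $c_n$. For identifiability they ask that $\Lambda_1\ne\Lambda_2$, for example through unequal numbers of knots. That alone is not enough: an affine covariate lies in the span of both bases, whatever the knots. What is needed, as in any partially linear model, is that the covariate lie outside the space of residual surfaces (Paciorek, 2010; Gilbert et al., 2023). Proposition 1 below shows that (C3) removes from their theorem only the case in which this fails.

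### 2.2. *Parameter Estimation*

Put $R_n=n^{-1}\Lambda_{n1}\mathbf B_1^{\mathrm T}\mathbf B_2$, $\mathcal T_n=n^{-1}\mathbf B_2^{\mathrm T}\mathbf B_2$, and $\mathcal C_n=\mathcal T_n-R_n^{\mathrm T}\Lambda_{n1}^{-1}R_n$. The HBCR estimators are

$$
\widehat\theta_2=n^{-1}\Lambda_{n2}\mathbf B_2^{\mathrm T}W,\qquad
\widehat\beta_1=\frac{n^{-1}Y^{\mathrm T}(\mathbf B_2-\mathbf B_1R_n)\widehat\theta_2}{\widehat c_n},\qquad
\widehat c_n=\widehat\theta_2^{\mathrm T}\mathcal C_n\widehat\theta_2, \tag{3}
$$

with $\widehat\beta_1$ defined arbitrarily if $\widehat c_n=0$. Substituting the definition of $R_n$ gives

$$
\mathbf B_2-\mathbf B_1R_n=M\mathbf B_2,\qquad
\mathcal C_n=n^{-1}\mathbf B_2^{\mathrm T}M\mathbf B_2,\qquad
c_n=\theta_2^{\mathrm T}\mathcal C_n\theta_2. \tag{4}
$$

The numerator of $\widehat\beta_1$ is therefore $n^{-1}\widehat\theta_2^{\mathrm T}\mathbf B_2^{\mathrm T}MY$. Since $\mathbf B_2\widehat\theta_2=K_2W$, the denominator is the same expression with $K_2W$ in place of $Y$. Hence, whenever $\widehat c_n\neq0$,

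$$
\boxed{\;n^{1/2}(\widehat\beta_1-\beta_1)=(\widehat\theta_2/\widehat c_n)^{\mathrm T}Z_n,\qquad
Z_n=n^{-1/2}\mathbf B_2^{\mathrm T}M(Y-\beta_1K_2W).\;} \tag{5}
$$

This identity has no remainder, and $Z_n$ is a normal vector whose dimension does not depend on $n$.

### 2.3. *Asymptotic Theory*

The following is Theorem 1 of HBCR, with the conditions written out. Its proof is in Appendix A.1.

**Theorem 1.** *Assume model (1) and (C1)–(C3). Define*

$$
\begin{aligned}
\mathcal A_n&=n^{-1}\textstyle\sum_{i=1}^n\{\beta_1G_2(S_i)+G_1(S_i)\}\{B_2(S_i)-R_n^{\mathrm T}B_1(S_i)\}^{\mathrm T},\\
\mathcal F_{ni}&=\theta_2^{\mathrm T}\mathcal C_n\Lambda_{n2}B_2(S_i)+B_2^{\mathrm T}(S_i)\Lambda_{n2}\mathcal C_n\theta_2,\\
\mathcal G_{ni}&=\{B_2(S_i)-R_n^{\mathrm T}B_1(S_i)\}^{\mathrm T}\theta_2/c_n,\\
\mathcal H_{ni}&=\mathcal A_n\Lambda_{n2}B_2(S_i)/c_n-\mathcal A_n\theta_2\,\mathcal F_{ni}/c_n^2,
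\end{aligned}
$$

*and suppose that*

$$
\sigma^2=\lim_{n\to\infty}n^{-1}\sum_{i=1}^n(\sigma_\epsilon^2\mathcal G_{ni}^2+\sigma_u^2\mathcal H_{ni}^2) \tag{6}
$$

*exists and is finite. Then $\widehat\beta_1$ is consistent, and*

$$
n^{1/2}(\widehat\beta_1-\beta_1)\xrightarrow{d}N(0,\sigma^2).
$$

The undefined symbol $\mathcal C_2$ in the published expression for $\mathcal F_{ni}$ has been read as $\mathcal C_n$.

The next result, proved in Appendix A.2, is not used in the proof of Theorem 1. It confirms that nothing is lost by stating (C3).

**Proposition 1.** *Assume model (1), (C1), and (C2).*

*(i) If $X$ lies in the column space of $\mathbf B_1$ for every $n$, then $\beta_1$ is not identifiable, and no estimator is consistent for it at all values of $(\beta_1,\theta_1)$.*

*(ii) In every other case, existence of the finite limit (6) implies (C3).*

### 2.4. *Estimating the Standard Error of $\widehat\beta_1$*

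The proof shows that the second term of $\mathcal H_{ni}$ is, to leading order, minus twice the first. This yields a shorter variance formula, derived in Appendix A.3.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
\sigma^2=\lim_{n\to\infty}\left\{\frac{\sigma_\epsilon^2}{c_n}
+\beta_1^2\sigma_u^2\,\frac{\theta_2^{\mathrm T}\mathcal C_n\Lambda_{n2}\mathcal C_n\theta_2}{c_n^2}\right\}. \tag{7}
$$

The first term is the variance when $X$ is observed exactly, and the second is the cost of estimating it. Neither involves $\theta_1$. Substituting $\widehat\beta_1$, $\widehat\theta_2$, $\widehat c_n$, and any consistent estimates of the two error variances gives a consistent estimate of $\sigma^2$.

## 3. Discussion

The argument is short because $\widehat\theta_2$ appears three times in $\widehat\beta_1$, but in (5) only one appearance needs to be followed on the $n^{-1/2}$ scale. That appearance is linear in $W$ and sits inside $Z_n$. The others may simply be replaced by $\theta_2$. Expanding the numerator and denominator separately produces terms that later cancel, as the two parts of $\mathcal H_{ni}$ show.

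Normality enters only when the distribution of $\theta_2^{\mathrm T}Z_n/c_n$ is named. Everything before that point uses means and covariances. The theorem also holds when $\theta_1$ is random and independent of the errors: condition on $\theta_1$, note that (7) does not depend on it, and apply dominated convergence.

Like the original theorem, ours concerns fixed, correctly specified bases and nonrandom smoothing parameters. It makes no claim about a growing number of knots, approximation error in the surfaces, or penalties chosen by cross-validation.

## Appendix

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The symbols $O$ and $o$ refer to these norms, including when the dimension grows with $n$. Let $\mathcal F_n$, $\mathcal G_n$, and $\mathcal H_n$ be the $n$-vectors with entries $\mathcal F_{ni}$, $\mathcal G_{ni}$, and $\mathcal H_{ni}$. By (4), $\mathcal G_n=MX/c_n$.

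### A.1. *Proof of Theorem 1*

*Step 1: each smoother nearly reproduces its own basis.* By (C1) and (C2), $n^{-1}\mathbf B_j^{\mathrm T}\mathbf B_j\to\Lambda_j^{-1}$. Thus $\mathbf B_j=O(n^{1/2})$, and $K_j$, $M$, and $\mathcal C_n$ are $O(1)$. The definition of $\Lambda_{nj}$ gives

$$
n^{-1}\Lambda_{nj}\mathbf B_j^{\mathrm T}\mathbf B_j=I-\delta_j\Lambda_{nj}D_j,
\quad\text{so}\quad
(I-K_j)\mathbf B_j=\delta_j\mathbf B_j\Lambda_{nj}D_j=o(1). \tag{A.1}
$$

In particular, $Mg=o(1)$ and $X-K_2X=o(1)$.

*Step 2: replace $\widehat\theta_2/\widehat c_n$ by $\theta_2/c_n$ in (5).* By Step 1,

$$
\begin{aligned}
E\widehat\theta_2&=\theta_2-\delta_2\Lambda_{n2}D_2\theta_2\to\theta_2,\\
\operatorname{cov}(\widehat\theta_2)&=n^{-1}\sigma_u^2\Lambda_{n2}\mathcal T_n\Lambda_{n2}\to0,\\
EZ_n&=n^{-1/2}\mathbf B_2^{\mathrm T}\{Mg+\beta_1M(X-K_2X)\}\to0,\\
\operatorname{cov}(Z_n)&=n^{-1}\mathbf B_2^{\mathrm T}M(\sigma_\epsilon^2I+\beta_1^2\sigma_u^2K_2^2)M\mathbf B_2=O(1).
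\end{aligned}
$$

Both vectors have fixed dimension, so Chebyshev's inequality gives $\widehat\theta_2=\theta_2+o_p(1)$ and $Z_n=O_p(1)$. Then $\widehat c_n=c_n+o_p(1)$. By (C3), $\widehat c_n>0$ with probability tending to one, and $\widehat\theta_2/\widehat c_n=\theta_2/c_n+o_p(1)$. Identity (5) becomes

$$
n^{1/2}(\widehat\beta_1-\beta_1)=\theta_2^{\mathrm T}Z_n/c_n+o_p(1). \tag{A.2}
$$

The variable $\theta_2^{\mathrm T}Z_n/c_n$ is exactly normal. Its mean tends to zero, and its variance is

$$
s_n^2=n^{-1}\left(\sigma_\epsilon^2\|\mathcal G_n\|^2+\sigma_u^2\|\beta_1K_2\mathcal G_n\|^2\right). \tag{A.3}
$$

*Step 3: compare (A.3) with (6).* From (4) and $Mg=o(1)$,

$$
\begin{aligned}
\mathcal A_n^{\mathrm T}&=n^{-1}\mathbf B_2^{\mathrm T}M(\beta_1X+g)=\beta_1\mathcal C_n\theta_2+o(n^{-1/2}),\\
\tfrac12\mathcal F_n&=\mathbf B_2\Lambda_{n2}\mathcal C_n\theta_2=K_2MX=c_nK_2\mathcal G_n.
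\end{aligned}
$$

Since $1/c_n=O(1)$, and $\mathbf B_2$ and $\mathcal G_n$ are $O(n^{1/2})$,

$$
\mathcal H_n=\frac{\mathbf B_2\Lambda_{n2}\mathcal A_n^{\mathrm T}}{c_n}-\frac{\mathcal A_n\theta_2}{c_n^2}\,\mathcal F_n
=\beta_1K_2\mathcal G_n-2\beta_1K_2\mathcal G_n+o(1).
$$

Hence $n^{-1}\|\mathcal H_n\|^2-n^{-1}\|\beta_1K_2\mathcal G_n\|^2\to0$, and so $s_n^2\to\sigma^2$. Slutsky's lemma applied to (A.2) gives the limit $N(0,\sigma^2)$, which implies consistency. ∎

### A.2. *Proof of Proposition 1*

Step 1 above did not use (C3), so it applies here. In particular, $\mathbf B_1$ has full column rank for all $n$ from some $n_0$ onward.

(i) We have $X=\mathbf B_1\gamma$, where $\gamma$ is determined by the first $n_0$ rows and so does not depend on $n$. The parameters $(\beta_1+t,\theta_1-t\gamma)$, $t\in\mathbb R$, then give the same distribution of $(Y,W)$ at every sample size. No estimator can be consistent at two of them.

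(ii) Write $X=\mathbf B_1\gamma_n+r_n$ with $\mathbf B_1^{\mathrm T}r_n=0$. Then

$$
\gamma_n=(n^{-1}\mathbf B_1^{\mathrm T}\mathbf B_1)^{-1}n^{-1}\mathbf B_1^{\mathrm T}X=O(1).
$$

The residual norm $d_n=\|r_n\|$ cannot decrease when an observation is added. By hypothesis it is positive for some $n$, so it is eventually bounded away from zero.

By (A.1), $MX=r_n+\delta_1\mathbf B_1\Lambda_{n1}D_1\gamma_n$. The last term is $o(1)$ and is orthogonal to $r_n$. Therefore

$$
\|MX\|\ge d_n,\qquad nc_n=X^{\mathrm T}MX=d_n^2+o(n^{1/2}).
$$

Because (6) is finite and $\sigma_\epsilon^2>0$, there is a constant $\kappa>0$ with $\|\mathcal G_n\|\le\kappa n^{1/2}$ for large $n$. Thus

$$
d_n\le\|MX\|\le\kappa n^{1/2}|c_n|\le\kappa n^{-1/2}d_n^2+o(1).
$$

Dividing by $d_n$ gives $\liminf n^{-1/2}d_n\ge1/\kappa$, and hence $\liminf c_n\ge1/\kappa^2$. ∎

### A.3. *Proof of Corollary 1*

By (A.1), $M-M^2=n^{-1}(M\mathbf B_1)\Lambda_{n1}\mathbf B_1^{\mathrm T}=o(1)$, so

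$$
n^{-1}\|\mathcal G_n\|^2=n^{-1}X^{\mathrm T}M^2X/c_n^2=1/c_n+o(1).
$$

Also by (A.1), $\Lambda_{n2}\mathcal T_n\Lambda_{n2}=\Lambda_{n2}+o(1)$. Since $K_2\mathcal G_n=\mathbf B_2\Lambda_{n2}\mathcal C_n\theta_2/c_n$,

$$
n^{-1}\|K_2\mathcal G_n\|^2=\theta_2^{\mathrm T}\mathcal C_n\Lambda_{n2}\mathcal C_n\theta_2/c_n^2+o(1).
$$

Substitute these expressions into (A.3) and use $s_n^2\to\sigma^2$. ∎
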